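# Ground states of sparse random Hamiltonians via the fourth free cumulant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized sum of many random signed Pauli operators has ground-state energy $E_0$ close to $-2$. We ask which feature of an instance determines the deviation, and find that it is the number of anticommuting pairs of terms. For $m$ terms on $n$ qubits, with $n^2\,\mathrm{polylog}(m)\le m\le\exp(n^{1/4})$, we prove that with high probability
$$E_0=-2-\kappa_4+\tilde O(m^{-3/2}+n^4m^{-2}),$$
where $\kappa_4$ is the fourth free cumulant. If also $m\ge n^{4+c}$ for a fixed $c>0$, then $m(E_0+2)$ converges to a Gaussian with mean $1$ and variance $2$. If $m\ge n^{6+c}$, we also determine the instance-dependent expectation value of each term in every ground state. These predictions take classical time $O(nm^2)$. The proof adds the terms one at a time and follows the resolvent along a path corrected by the running free cumulant.

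## 1 Introduction

Ground-state energies are a standard target for quantum algorithms, and random Hamiltonians let us ask how hard they are for a typical instance. For this purpose Chen et al. [1] introduced the sparse Pauli model
$$H=\frac1{\sqrt m}\sum_{i=1}^mJ_iP_i,\tag{1}$$
where the $P_i\in\{\mathbb I,X,Y,Z\}^{\otimes n}$ and the signs $J_i$ are independent and uniform. For a suitable $m=\mathrm{poly}(n)$, they showed that the spectrum is close to a semicircle on $[-2,2]$ and that phase estimation finds low-energy states. Ding, King and Schuster [2] then showed that a few free cumulants predict the instance-dependent part of the partition function and of correlation functions. Their results hold for times and inverse temperatures $o(n/\log n)$.

Low-order free cumulants are built from averages over $2^n$ eigenvalues, so they barely change if one eigenvalue moves by a constant. It is therefore not clear that they say anything about $E_0$. In this work, we ask: *do the free cumulants of an instance locate its ground state, and what is the law of its ground-state energy?*

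We show that the fourth cumulant alone gives the leading fluctuation of $E_0$, for $n^{4+c}\le m\le\exp(n^{1/4})$. This fluctuation has size $1/m$ and is Gaussian, in contrast to the Tracy–Widom fluctuation of a GUE matrix.

Earlier bounds on the edge of (1) come from comparison with Gaussian matrices [1,3,4] and from Fock-space inequalities [5], as specialized in [2]. The estimates of [4,5] give $\|H\|\le2+O((n^2/m)^{1/4})$, which is far too coarse to see the fluctuation. Collective fluctuations of the edge in many-body systems with few random parameters are predicted in the physics literature [6]. The closest rigorous analogues we know are the Gaussian edge fluctuations of sparse Erdős–Rényi graphs [7,8], whose proofs use independent matrix entries. For the related SYK model, recent work gives the edge to leading order [9,10] and a local law [11]. We know of no earlier limit law for an extreme eigenvalue of (1).

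## 2 Main results

### 2.1 The fourth cumulant of the sparse Pauli model

Write $\operatorname{tr}$ for the normalized trace. Let $W_{ik}=1$ if $P_i$ and $P_k$ commute, and $W_{ik}=-1$ otherwise. Define
$$d_i=\sum_{k\le m,\ k\ne i}W_{ik},\qquad \kappa_4=\frac1{m^2}\sum_{i=1}^md_i-\frac1m.\tag{2}$$
If $A$ pairs of terms anticommute, then $\kappa_4=1-2/m-4A/m^2$. With high probability, no product of one to four distinct terms is proportional to the identity. On that event $\kappa_4=\operatorname{tr}H^4-2$ is the fourth free cumulant of $H$ [2].

In the statements below, $C$ is a sufficiently large absolute constant, $n$ is sufficiently large, and
$$n^2(\log m)^C\le m\le\exp(n^{1/4}),\qquad \Delta_0=(\log m)^C\Big(\frac1{m^{3/2}}+\frac{n^4}{m^2}\Big).\tag{3}$$
The notation $\tilde O$ hides powers of $\log m$.

### 2.2 The ground-state energy

**Theorem 1 (Spectral edges).** *Assume (3). With probability at least $1-e^{-\log^2m}$, the smallest and largest eigenvalues of $H$ satisfy*
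$$|E_0+2+\kappa_4|\le\Delta_0,\qquad |E_{\max}-2-\kappa_4|\le\Delta_0.$$

Counting anticommuting pairs takes time $O(nm^2)$, so this is also a classical algorithm for $E_0$ with accuracy $\Delta_0$.

### 2.3 Ground-state expectation values

Let $\Pi_\Delta$ be the spectral projection of $H$ onto $[E_0,E_0+\Delta]$.

**Theorem 2 (Low-energy states).** *Assume (3), and fix $\Delta\in[\Delta_0,10^{-2}]$. With probability at least $1-e^{-\log^2m}$, we have $\operatorname{tr}\Pi_\Delta\ge\Delta^{3/2}(\log m)^{-C}$ and, for all $i\le m$,*
$$\Big\|\Pi_\Delta\Big(J_iP_i+\frac2{\sqrt m}+\frac{4d_i}{m^{3/2}}\Big)\Pi_\Delta\Big\|\le(\log m)^C\Delta^{3/4}.$$

Taking $\Delta=\Delta_0$, every ground state has
$$\langle J_iP_i\rangle=-\frac2{\sqrt m}-\frac{4d_i}{m^{3/2}}+\tilde O\big(m^{-9/8}+n^3m^{-3/2}\big).\tag{4}$$
The bound on $\operatorname{tr}\Pi_\Delta$ also shows that repeated phase estimation on the maximally mixed state reaches energy $E_0+O(\Delta_0)$ in time $\mathrm{poly}(m)$. The guarantee in [1] is for accuracy of order $(n^5/m)^{1/4}$.

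**Corollary 3 (Gaussian fluctuations).** *Fix $c>0$, and let $n\to\infty$ with $m\le\exp(n^{1/4})$.*

1. *If $m\ge n^{4+c}$, then $m(E_0+2)\to\mathcal N(1,2)$ in distribution.*
2. *If $m\ge n^{6+c}$, then $m(\langle J_1P_1\rangle+2/\sqrt m)\to\mathcal N(0,16)$ in distribution, for any choice of ground state.*

## 3 Our approach

### 3.1 Following the edge

A distribution with free cumulants $\kappa_2=1$, a small $\kappa_4$, and no others has inverse Cauchy transform
$$g^{-1}+g+\kappa_4g^3.$$
Its upper edge is the minimum of this function near $g=1$, which is about $2+\kappa_4$. We fix $g$ just below $1$ and let $\omega_j$ be the corresponding expression for the sum $H_j$ of the first $j$ terms. We prove that no eigenvalue of $H_j$ ever crosses $\omega_j$, and that some eigenvalues finish close to $\omega_m$.

One term has norm $m^{-1/2}$ and shifts the edge by about $1/m$. Both numbers exceed the accuracy we want, so ordinary perturbation theory does not apply. Following the treatment of thermal values in [2], we regard each new term as a spike. We subtract its own energy shift, which depends on how many earlier terms it commutes with. The sum of these shifts produces $\kappa_4$.

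### 3.2 Controlling every eigenvalue

The resulting expansion consists of *chains*, which are products of resolvents and Pauli operators that have not yet been added. Adding a term makes chains longer. We close this hierarchy at length $O(\log m)$ by cutting long chains in two.

To pass from traces to operator norms, we use an exponential potential twice. The first use shows that only a superpolynomially small fraction of a chain's singular values can be large. The second uses this fact to exclude them entirely.

Several ingredients have precedents. Resolvents along characteristics are used for Dyson Brownian motion in [12,13], and hierarchies of resolvent chains closed by cutting appear in [14]. Moving a barrier as summands are added goes back to [15], and the exponential potential to [16].

## 4 Discussion

For $n^{4+c}\le m\le\exp(n^{1/4})$, the first correction in the free cumulant expansion of [2] remains valid at zero temperature. The leading instance dependence of the ground-state energy is then classically easy, even though low-energy states require circuits of polynomial size [1].

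The error $m^{-3/2}$ is the typical size of $\kappa_6$ [2]. We expect $\kappa_6$ to be the next correction, but we do not prove this. The error $n^4/m^2$ arises only in Appendix E and may not be optimal. Our powers of $\log m$ are large, so the results are asymptotic. Whether $E_0$ is classically computable to every inverse-polynomial accuracy remains open.

# Appendices

Appendix A collects the probabilistic tools. Appendix B defines the chains and states the main estimate, Proposition 5. Appendices C–E prove it by induction, and Appendix F deduces the main results.

## A Preliminaries

**Notation.** Put
$$N=2^n,\quad \lambda=m^{-1/2},\quad \ell=\log m,\quad L=2\lceil10\ell\rceil,\quad X_i=J_iP_i,\quad \|A\|_2^2=\operatorname{tr}A^*A.$$
Fix a large absolute constant $C_*$, set $\eta=\ell^{-C_*}$, and fix $\tau_*$ with
$$\eta^{-1}(m^{-3/4}+n^2/m)\le\tau_*\le1/10.\tag{5}$$
With $\epsilon_*=(m\tau_*)^{-1/2}$, this gives
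$$\lambda^{3/2}\le\eta\tau_*,\qquad n\epsilon_*\le\eta^{1/2}.\tag{6}$$
We assume that $\ell^4\le n$ and that $n$ is large.

We write $A\lesssim B$ if $A\le\ell^cB$ for an absolute constant $c$ **that does not depend on $C_*$**. Exponents written $O(1)$ are also independent of $C_*$. Choosing $C_*$ last makes every quantity $\lesssim\eta^{1/2}$ smaller than any of the fixed powers of $1/\ell$ we need.

We extend $X_1,\dots,X_m$ to an i.i.d. sequence of length $\bar m=m^{100}$, and define $W_{ab}$ for all of these. The extra samples are never added to $H$. They serve to bound conditional variances.

The symbol $\mathbb E$ denotes the average over one fresh signed Pauli operator $X$. Its commutation sign with a fixed non-identity Pauli operator is uniform, and
$$\mathbb E\,XAX=(\operatorname{tr}A)\mathbb I,\qquad \mathbb E|\operatorname{tr}XA|^2=N^{-2}\|A\|_2^2\le N^{-1}(\operatorname{tr}|A|)^2.\tag{7}$$

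**Lemma 4 (Concentration).**

*(a) If $A$ is independent of $X_x$, then $|\operatorname{tr}X_xA|\le N^{-1/4}\operatorname{tr}|A|$ except with probability $N^{-1/2}$.*

*(b) Let $0\le j'<j\le m$, and let $I\subset(j,\bar m]$ have at most $L$ elements. For $j'\le i<j$, let $f_i$ be a complex function on signed Pauli operators, bounded by $m^{20}$ and determined by $X_1,\dots,X_i$ and $(X_a)_{a\in I}$. Put $\bar f_i=\max_{x>i,\,x\notin I}|f_i(X_x)|$. Except with probability $e^{-\ell^3/2}$,*
$$\Big|\sum_i\big(f_i(X_{i+1})-\mathbb Ef_i\big)\Big|\le\ell^2\Big(\sum_i\bar f_i^2\Big)^{1/2}+m^{-20}.$$

*Proof.* Part (a) follows from (7) and Markov's inequality.

For (b), treat real and imaginary parts separately. Conditionally on $(X_a)_{a\in I}$, the sum is a martingale $S$. Let $V$ be the sum of its squared increments plus the sum of their conditional variances. The Bercu–Touati inequality [17, Theorem 2.1] states that
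$$\Pr(|S|\ge u,\ V\le v)\le2e^{-u^2/(2v)}.$$
Apply it with $u^2=2\ell^3v$ for dyadic $v\in[m^{-50},m^{50}]$. This gives $|S|\le2\ell^{3/2}\sqrt V+m^{-24}$ except with probability $O(\ell e^{-\ell^3})$.

Let $q$ be the largest number with $\Pr_X(|f_i(X)|\ge q)\ge m^{-98}$. At least $\bar m/2$ extra samples are independent of $f_i$, so $\bar f_i\ge q$ except with probability $e^{-m}$. In that case $\mathbb E|f_i|^2\le\bar f_i^2+m^{-58}$. Hence $V\le5\sum_i\bar f_i^2+m^{-56}$, which proves (b). ∎

Define the running cumulant
$$\kappa^{(j)}=\lambda^4\Big(2\sum_{i<k\le j}W_{ik}-j\Big),\qquad \kappa^{(m)}=\kappa_4.$$
Except with probability $e^{-\ell^3/3}$, the following two statements hold, and we assume them from now on.

- No product of one to four of the $P_a$, with distinct indices $a\le\bar m$, is proportional to $\mathbb I$.
- For all $j\le m$, $|\kappa^{(j)}|\le\ell^5/m$.

The first is a union bound. For the second, Hoeffding's inequality gives $|\sum_{k\le i}W_{kx}|\le\ell^2\sqrt m$ for all $i\le m$ and $x>i$, and Lemma 4(b) then applies.

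## B Resolvent chains

### B.1 Definitions and the main estimate

We run the argument simultaneously for the two positive values of $g$ given by
$$g^{-2}=1+\tau_*\qquad\text{and}\qquad g^{-2}=1+(1+\ell^{-10})\tau_*.\tag{8}$$
At time $0\le j\le m$, set
$$H_j=\lambda\sum_{i\le j}X_i,\qquad \omega_j=\frac1g+\frac{gj}m+g^3\kappa^{(j)},\qquad G=(\omega_j-H_j)^{-1},\qquad M_k=\operatorname{tr}G^k,$$
$$\tau=\tau_j=g^{-2}-\frac jm,\qquad \epsilon=\epsilon_j=\lambda\tau^{-1/2},\qquad g_a=g+2g^3\lambda^2\sum_{i\le j}W_{ai}\quad(a>j).$$
We usually omit the time index. Note that $|g_a|\le3$, $\tau_*\le\tau\le1.11$, and
$$\sum_{i<j}\lambda^2\tau_i^{-\alpha}\le\ell\,\tau_j^{1-\alpha}\qquad(\alpha\ge1).\tag{9}$$

A *word* at time $j$ is a finite sequence $w$ of letters from $(j,\bar m]$. Let $s_a$ be noncommuting indeterminates that commute with matrices. The *chain* $T_w$ is the coefficient of $s_{w_1}\cdots s_{w_{|w|}}$ in
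$$\Big(\omega_j-H_j-\sum_{a>j}(s_aX_a-s_a^2g_a)\Big)^{-1}.\tag{10}$$
Equivalently, tile $w$ by single letters $a$, with weight $X_a$, and adjacent equal pairs $aa$, with weight $-g_a$. Put $G$ between the tiles and at both ends, and sum over tilings. For example,
$$T_\emptyset=G,\qquad T_a=GX_aG,\qquad T_{aa}=GX_a(G-g_a)X_aG.$$
Sorting tilings by the tile that covers a given letter yields
$$T_{uav}=T_uX_aT_v-g_aT_{u^-}T_v-g_aT_uT_{v^-}.\tag{11}$$
Here the second term is present only if $u=u^-a$, and the third only if $v=av^-$.

Put $t_\emptyset=\operatorname{tr}G-g$ and $t_w=\operatorname{tr}T_w$ for $w\ne\emptyset$. We measure chains of length $k$ on the scale
$$\sigma_k=b_k\tau^{-2-k/2},\qquad b_0=\ell^5,\qquad b_k=\ell^{80k-40}\prod_{i=1}^k\min(i,L)\quad(k\ge1).$$
These scales increase with $k$ and satisfy
$$\sigma_0\sigma_k=\ell^5\tau^{-2}\sigma_k\quad(k\ge0),\qquad \sigma_k\sigma_{k'}\le\ell^{-40}\tau^{-2}\sigma_{k+k'}\quad(k,k'\ge1).\tag{12}$$
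When $w$ is fixed, we write $\sigma=\sigma_{|w|}$.

**Proposition 5 (Chain bounds).** *With probability at least $1-e^{-\ell^3/4}$, the following hold at all times $j\le m$ and for both values of $g$.*

*(A) We have $\omega_j-H_j\succ0$, and $\|T_w\|\le\sigma$ for $|w|\le L$.*

*(B) We have $|t_\emptyset|\le\ell^{-40}\tau$, $\ |\tau M_2-1|\le\ell^{-2}$, and $\frac12\le\tau^3M_3\le2$.*

*(C) For $1\le|w|\le L$,*
$$\|T_w\|_2\le\ell^{-10}\tau^{3/2}\sigma,\qquad|\operatorname{tr}GT_w|\le\ell^{-15}\tau\sigma,\qquad|t_w|\le\ell^{-30}\tau^3\sigma.$$

At time $0$ we have $G=g$, $\tau=g^{-2}$ and $\|T_w\|\le2^{|w|}$. So the bounds in (A) and (C) hold with an extra factor $o(1)$. Also $t_\emptyset=0$, $\tau M_2=1$ and $\tau^3M_3\in[1,1.2]$.

### B.2 Adding one term

In this subsection, assume (A)–(C) at the current time $j$. Define
$$[A]=\max\big(\|A\|,\ \tau^{-3/2}\|A\|_2,\ \tau^{-3}|\operatorname{tr}A|\big).$$

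**Lemma 6 (Chains of any length).** *Every product of chains, other than the single factor $G$, satisfies $[T_{v_1}\cdots T_{v_r}]\le\prod_i\sigma_{|v_i|}$.*

*Proof.* For one chain with $1\le|v|\le L$, this is assumed. For $k=|v|>L$, use induction on $k$ and apply (11) with $|u|=L/2$. Then
$$\|T_v\|\le7\sigma_{L/2}\sigma_{k-L/2}\le7\tau^{-2}\sigma_k\prod_{i=1}^{L/2}\frac{i}{L/2+i}\le7\tau^{-2}2^{-L/2}\sigma_k\le m^{-5}\sigma_k.$$
Since $\tau\ge m^{-3/4}$, we get $[T_v]\le\sigma_k$.

Every chain, including $G$, now satisfies $\|T_v\|\le\sigma_{|v|}$ and $\|T_v\|_2\le\tau^{3/2}\sigma_{|v|}$. Hölder's inequality handles products. ∎

Fix $w$ with $|w|\le L$ and a letter $x>j$ that does not occur in $w$, and write $X=X_x$. Define $T_w(z)$ by making the replacements
$$\omega_j-H_j\ \to\ Q(z)=\omega_j-H_j-zX+z^2g_x-z^4g^3,\qquad g_a\ \to\ g_a+2g^3z^2W_{ax}.$$
If $x=j+1$, then $T_w(\lambda)$ is exactly the chain at time $j+1$. Write the Taylor series as $T_w(z)=\sum_{p\ge0}z^pD_p$.

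**Lemma 7 (One step).** *For $p\ge1$ we have $[D_p]\le(\ell^{83}\tau^{-1/2})^p\sigma$. The series represents $T_w(z)$ for $|z|\le\lambda$, and $Q(\lambda)\succ0$. As functions of $X$,*
$$D_1=\sum_{w=uv}T_uXT_v,\qquad \mathbb ED_2=\sum_{w=uyv}t_yT_uT_v,\qquad \mathbb ED_3=0,\tag{13}$$
*where the factors $u,y,v$ may be empty. Moreover,*
$$[\mathbb ED_2-t_wG^2]\le\ell^{-32}\sigma/\tau,\qquad[\mathbb ED_2]\le2\ell^{-20}\sigma/\tau.\tag{14}$$

*Proof.* Set $s_x=z$ in (10), and expand in the remaining perturbation $z^4g^3-2g^3z^2\sum_{a\ne x}W_{ax}s_a^2$. Then $D_p$ is a sum over ways of applying the following operations to $w$, with total order $p$:

- insert the letter $x$ (order 1);
- delete an adjacent pair $aa$ of $w$ and cut the word there, with weight $-2g^3W_{ax}$ (order 2);
- cut the word anywhere, with weight $g^3$ (order 4).

Each outcome contributes its weight times the product of the chains of its pieces. Listing the operations from left to right shows that there are at most $(6L+6)^p$ outcomes. By (12), the three operations multiply the bound of Lemma 6 by at most $\ell^{80}L\tau^{-1/2}$, $2\ell^5\tau^{-1}$ and $\ell^5\tau^{-2}$, respectively. This bounds $[D_p]$.

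Since $\ell^{83}\epsilon_*<1/2$, the series for $w=\emptyset$ converges on $|z|\le\lambda$ and inverts $Q(z)$ there. Thus all $T_w(z)$ are analytic on this disc. On $[0,\lambda]$, the matrix $Q(z)$ is Hermitian and invertible, so it stays positive.

The formula for $D_1$ follows from (11). Also
$$D_2=\sum_{w=uyv}T_{uxyxv}-2g^3\sum_{w=uaav}W_{ax}T_uT_v,\qquad T_{uxyxv}=T_u(XT_yX-\mathbf 1_{y=\emptyset}\,g_x)T_v.\tag{15}$$
We obtain $\mathbb ED_2$ from (7), $\mathbb Eg_x=g$ and $\mathbb EW_{ax}=0$. The term $D_3$ is odd under $X\to-X$.

For (14), each of the $O(\ell^2)$ terms with $y\ne w$ has $[t_yT_uT_v]\le\ell^{-35}\sigma/\tau$, by (B), (C) and (12). The remaining term has $[t_wG^2]\le\ell^{-20}\sigma/\tau$. ∎

### B.3 Setting up the induction

Below we apply Lemma 4 to explicit functions of $X$ built from $D_1,D_2,D_3$, with $I$ the set of letters of $w$. There are boundedly many such families for each word and time interval, and there are $e^{O(\ell^2)}$ words of length at most $L$. We replace a function by zero if it is undefined or is not bounded by $m^{20}$. All these applications then succeed simultaneously with the probability stated in Proposition 5. On this event the rest of the proof is deterministic.

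Under (A)–(C), no function is actually replaced by zero. Indeed, cutting at each $x$ gives $\|D_p\|\le m^5\sigma$ for $p\le3$ and every signed Pauli $X$. With the normalizations used below, this bounds each function by $m^{20}$.

Every first-order term has the form $\operatorname{tr}XA$, or its real part, with $\operatorname{tr}|A|\le m^{20}$. By Lemma 4(a) and (7), it is at most $m^{-20}$ both in value and in root mean square. We drop these terms, together with the additive error in Lemma 4(b).

**In Appendices C–E, we assume (A)–(C) at all times before $j$ and prove them at time $j$.** Lemma 7 already gives $\omega_j-H_j\succ0$ and $\|G\|\le2\sigma_0$ at time $j$. Lemma 4(a) then shows that, at all times up to $j$,
$$|t_a|=|\operatorname{tr}G^2X_a|\le m^{-20},\qquad|\operatorname{tr}GT_a|=|\operatorname{tr}G^3X_a|\le m^{-20}.\tag{16}$$

## C Short chains and the fourth cumulant

This step uses the precise choices of $\omega_j$ and $g_a$.

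**Lemma 8 (Traces of short chains).** *At time $j$, we have $|t_\emptyset|\lesssim\lambda^3/\tau\le\eta^2\tau_*$, and $|t_w|\lesssim\eta^{1/2}\tau^{1-|w|/2}$ for $|w|=2,3$.*

*Proof.* For $|w|\le4$, define $r_w=t_w-c_wM_2$, where
$$c_{abab}=g^3W_{ab}\quad(a\ne b),\qquad c_{aaaa}=-g^3,\qquad c_w=0\ \text{ otherwise}.$$
At time $0$, the chain $T_w$ is $g^{|w|+1}$ times a product over the maximal runs of equal letters. A run of the letter $a$ of length $1,2,3,4$ contributes $X_a,\,0,\,-X_a,\,-1$, respectively. No short product of distinct Paulis is a scalar, so every $r_w$ vanishes at time $0$.

**Increments.** Let $r_w^{[p]}$ be the coefficient of $z^p$ in the one-step expansion of $r_w$. For $|w|=k$ and $p\ge1$, Lemma 7 gives
$$|r_w^{[p]}|\le(\ell^{O(1)}\tau^{-1/2})^p\,\tau^{1-k/2},\qquad \mathbb Er_w^{[3]}=0.\tag{17}$$
The $z^2$ coefficient of $M_2$ has mean $M_2^2+2t_\emptyset M_3$. Hence
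$$\mathbb Er_w^{[2]}=M_2r_w+\sum_{w=uyv,\ y\ne w}t_y\operatorname{tr}(T_uT_v)-2c_wt_\emptyset M_3.\tag{18}$$
We also have the exact identities
$$r_w^{[2]}=\sum_{w=uyv}r_{uxyxv}\quad(|w|=2),\qquad r_\emptyset^{[p]}=r_{x^p}\quad(p=2,3,4).\tag{19}$$
For $w=aa$, the first holds because the last sum in the formula (15) for $D_2$ contributes $-(c_{axax}+c_{xaxa})M_2$ to the trace. For $w=ab$ with $a\ne b$, all the constants vanish. The case $p=4$ of the second identity holds because $D_4=T_{xxxx}+g^3G^2$ when $w=\emptyset$.

**Summing the increments.** For $i\le j$, let $Y_k(i)$ be the maximum of $\tau|r_w|$ over all times up to $i$ and all words of length $k$ at those times. By (16), $Y_1$ is negligible.

We sum the increments of $\tau r_w$. By (B),
$$\tau_{i+1}(1+\lambda^2M_2)=\tau_i\big(1+O(\ell^{-2}\epsilon_i^2)\big).$$
So the term $M_2r_w$ in (18) and the change in $\tau$ together contribute $O(Y_k/\ell)$, which we absorb. By Lemma 6 and (9), the other terms in (18) contribute $\lesssim\sum_{k'<k}\tau^{-(k-k')/2}Y_{k'}$.

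Apply Lemma 4(b) to order $p=2$ for every $k$, and also to order $p=3$ when $k=0,2$. Sum the higher orders in absolute value. Use (19) where it applies and (17) elsewhere. With (9), this gives at every time $i\le j$
$$\begin{aligned}
Y_4&\lesssim\lambda\tau^{-1/2}+\tau^{-1/2}Y_3+\tau^{-1}Y_2+\tau^{-2}Y_0,\\
Y_3&\lesssim\lambda+\tau^{-1/2}Y_2+\tau^{-3/2}Y_0,\\
Y_2&\lesssim\lambda^2+\lambda\max(\tau^{1/2}Y_4)+\tau^{-1}Y_0,\\
Y_0&\lesssim\lambda^3+\lambda\max(\tau^{1/2}Y_2)+\lambda^2\max(\tau^{1/2}Y_3)+\lambda^2\max(\tau Y_4),
\end{aligned}\tag{20}$$
where the maxima are over times before $i$. For example, the order-2 martingale for $k=2$ contributes $\lesssim(\sum_{i'<i}\lambda^4Y_4(i')^2)^{1/2}\lesssim\lambda\max(\tau^{1/2}Y_4)$.

**Solving the inequalities.** Let $U_0,U_2,U_3,U_4$ be the maxima over times $i\le j$ of
$$Y_0/\lambda^3,\qquad\tau^{1/2}Y_2/\lambda^2,\qquad\tau^{1/2}Y_3/\lambda,\qquad\tau Y_4/\lambda,$$
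respectively. The second, first and third lines of (20), in that order, give
$$U_3,\ U_4,\ U_2\ \lesssim\ 1+\epsilon_*(U_0+U_2).$$
The last line gives $U_0\lesssim1+U_2+U_3+U_4$. Since $\epsilon_*\le\eta^{1/2}$, all four quantities are $\lesssim1$. In particular $Y_0\lesssim\lambda^3$.

Before time $j$, we have both $Y_4\lesssim\lambda/\tau$ and, by (B) and (C), $Y_4\lesssim1$. Therefore $\tau^{1/2}Y_4\lesssim\lambda^{1/2}$. Substituting into (20) and using (6), we get
$$Y_2\lesssim\lambda^{3/2}\le\eta\tau,\qquad Y_3\lesssim(\epsilon_*+\eta+\eta^2)\tau^{1/2}.\qquad∎$$

Together with (16), Lemma 8 proves the bounds on $t_w$ in (B) and (C) for $|w|\le3$.

## D Remaining traces and Hilbert–Schmidt norms

**Lemma 9 (Trace bounds).** *Statement (C) and the bounds on $M_3$ hold at time $j$.*

*Proof.* Put $k=|w|$ and $h=\operatorname{tr}GT_w$. It remains to compare the following quantities $\Phi$ with thresholds $\Theta\propto\tau^{-\gamma}$.

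| $\Phi$ | Range | $\Theta$ | $\gamma$ | $\gamma_0$ |
|---|---|---|---|---|
| $\lVert T_w\rVert_2^2$ | $k\ge1$ | $\ell^{-20}\tau^3\sigma^2$ | $k+1$ | $2$ |
| $\lvert h\rvert^2$ | $k\ge2$ | $\ell^{-30}\tau^2\sigma^2$ | $k+2$ | $4$ |
| $\lvert t_w\rvert^2$ | $k\ge4$ | $\ell^{-60}\tau^6\sigma^2$ | $k-2$ | $2$ |
| $M_3$ | | $\tau^{-3}$ | $3$ | $3$ |

Let $\Phi^{[p]}$ be the coefficient of $z^p$ in the one-step expansion, for real $z$. Lemma 7 gives $|\Phi^{[p]}|\le(\ell^{O(1)}\tau^{-1/2})^p\Theta$ for $p\ge1$. By Lemma 4 and (9), the ratio $F=\Phi/\Theta$ therefore satisfies
$$F_j=F_0+\sum_{i<j}\epsilon_i^2\Big(\frac{\tau\,\mathbb E\Phi^{[2]}}{\Theta}-\gamma F\Big)_i+O(\ell^{O(1)}\epsilon_*).\tag{21}$$
We claim that, in each row,
$$\mathbb E\Phi^{[2]}=\gamma_0M_2\Phi+O(\ell^{-2}\Theta/\tau).\tag{22}$$
Since $\gamma_0\le\gamma$ and $\tau M_2=1+O(\ell^{-2})$, equations (9) and (21) then give $F_j\le F_0+o(1)$. In the last row they give $F_j=F_0+o(1)$. This proves the lemma, so it remains to check (22).

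**First row.** We have $\Phi^{[2]}=2\operatorname{Re}\operatorname{tr}(T_w^*D_2)+\|D_1\|_2^2$. By (14), the first term has mean $O(\ell^{-10}\Theta/\tau)$. The two outer terms of $D_1$ give
$$\mathbb E\|GXT_w+T_wXG\|_2^2=2M_2\Phi+2|h|^2,$$
and $|h|^2\le\ell^{-10}\Theta/\tau$. Each of the fewer than $L$ other terms has
$$(\mathbb E\|T_uXT_v\|_2^2)^{1/2}=\|T_u\|_2\|T_v\|_2\le\ell^{-50}(\Theta/\tau)^{1/2}.$$

**Second row.** By (13), (14) and (12), the $z^2$ coefficient of $h$ has mean
$$\operatorname{tr}(G\,\mathbb ED_2)+t_\emptyset\operatorname{tr}(G^2T_w)+\sum_{w=uv}\operatorname{tr}(GT_u)\operatorname{tr}(GT_v)=2M_2h+O(\ell^{-20}\sigma).$$
The square of its first-order coefficient is negligible.

**Third row.** By (14), $\operatorname{tr}\mathbb ED_2=M_2t_w+O(\ell^{-32}\tau^2\sigma)$. The squared first-order coefficient is again negligible.

**Last row.** We have $\mathbb E\Phi^{[2]}=3M_2M_3+3t_\emptyset M_4$, and $|t_\emptyset|M_4\le\ell^{-35}M_3/\tau$. ∎

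## E Operator norms and the end of the induction

**Lemma 10 (Operator norms).** *Statement (A) holds at time $j$.*

*Proof.* Fix $w$ with $|w|\le L$. At each time define
$$S=\frac1\sigma\begin{pmatrix}0&T_w\\T_w^*&0\end{pmatrix},\qquad V_p=\frac1\sigma\begin{pmatrix}0&D_p\\D_p^*&0\end{pmatrix}.$$
We use the normalized trace on these $2N\times2N$ matrices. We must show that the largest eigenvalue of $S$ is at most $1$ at time $j$.

Let $\gamma=2+|w|/2$. By Lemma 7, one step changes $S$ by
$$V=\lambda V_1+\lambda^2(V_2-\gamma S/\tau)+O(\ell^{O(1)}\epsilon^3),\qquad\|V\|\lesssim\epsilon.$$
Before time $j$, we have the following bounds for every fixed $B\succeq0$:
$$\|\mathbb EV_2\|=\frac{o(1)}\tau,\quad\|\mathbb EV_1^2\|\le\frac{1+o(1)}\tau,\quad\|\mathbb EV_1BV_1\|\le\frac{O(\ell^{12})}{\tau^4}\operatorname{tr}B,\quad\operatorname{tr}|S|^3\le2\ell^{-15}\tau^3.\tag{23}$$

The first bound is (14). For the second, (7) and the triangle inequality give
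$$\|\mathbb ED_1D_1^*\|^{1/2}\le\sum_{w=uv}\|T_u\|\,\|T_v\|_2.$$
The term $v=\emptyset$ is at most $\sigma M_2^{1/2}$, and the other terms total $O(\ell^{-5}\sigma\tau^{-1/2})$. The same argument applies to $D_1^*D_1$.

For the third bound, $V_1$ is a sum of $O(\ell)$ terms $\alpha(\mathbb I_2\otimes X)\alpha'$ with $\|\alpha\|\|\alpha'\|\le\ell^5\tau^{-2}$. Averaging a positive matrix $B'$ under conjugation by $\mathbb I_2\otimes X$ gives a matrix of norm at most $2\operatorname{tr}B'$. The bound follows by the same triangle inequality.

The fourth bound follows from (B) if $w=\emptyset$. Otherwise it follows from (C) and $\operatorname{tr}|S|^3\le\operatorname{tr}S^2$.

**A potential estimate.** Let $(s,\theta)$ be $(0.8,\ell^2)$ or $(0.9,n\ell)$. Put
$$F=\theta^{-1}\log\operatorname{tr}e^{\theta S},\qquad\Pi=\mathbf 1\{S>s-0.05\},\qquad\Pi^\perp=\mathbb I-\Pi.$$
We claim that
$$\theta\operatorname{tr}\Pi=O(\ell^{-13}\tau^3)\text{ before time }j\quad\Longrightarrow\quad F\le s+0.02\text{ through time }j.\tag{24}$$

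Let $K=\Pi^\perp(s-S)$, and let $R$ be its inverse on the range of $\Pi^\perp$, extended by zero. Then $0\preceq R\preceq20$. Positivity of $(K^{1/2}-R^{1/2}V\Pi)^*(K^{1/2}-R^{1/2}V\Pi)$ gives
$$S+V\preceq(\Pi S+Z)+\Pi^\perp(s+V)\Pi^\perp,\qquad Z=\Pi(V+VRV)\Pi.$$
The right side is block diagonal. By (6), both $\theta\|V\|$ and $\theta\|Z\|$ are at most $1$. This is where we use the term $n^2/m$ in (5).

The trace exponential is monotone. On the first block, we use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ and the bound $e^{\theta Z}\preceq1+\theta Z+\theta^2Z^2$. With $\rho=\Pi e^{\theta S}/\operatorname{tr}e^{\theta S}$, we obtain
$$F_{i+1}-F_i\le\operatorname{tr}\rho Z+\theta\operatorname{tr}\rho Z^2+e^{1+\theta(s-F_i)}.$$
If $F_i\ge s+0.01$, the last term is below $m^{-20}$. Dropping the first-order term as in Section B.3, we then have
$$F_{i+1}-F_i\le\lambda^2f_i(X_{i+1})+\ell^{O(1)}\theta\epsilon_i^3,\tag{25}$$
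where
$$f_i=\operatorname{tr}\rho\big(V_2-\gamma S/\tau+V_1(R+\theta\Pi)V_1\big).$$

On the range of $\Pi$ we have $\gamma S\succeq1.5$. Separating the eigenvalues of $S$ below and above $0.05$ gives $R\preceq1.4+20^4|S|^3$. By (23) and the hypothesis of (24),
$$\tau\,\mathbb Ef_i\le(\operatorname{tr}\rho)\big(-1.5+1.4+o(1)\big)\le0.$$
Also $\bar f_i\lesssim\theta/\tau$. By Lemma 4(b) and (9), the sum of the right side of (25) over any time interval is at most $\ell^{O(1)}\theta\epsilon_*=o(1)$.

The potential starts at $o(1)$, and one step changes it by at most $\|V\|=o(1)$. Summing (25) from its last crossing of $s+0.01$ proves (24).

**Applying the estimate twice.** For $(s,\theta)=(0.8,\ell^2)$, the hypothesis of (24) follows from $\operatorname{tr}\Pi\le3\operatorname{tr}|S|^3$ and (23). The conclusion gives
$$\operatorname{tr}\mathbf 1\{S>0.85\}\le e^{-0.03\ell^2}.$$
This verifies the hypothesis for $(s,\theta)=(0.9,n\ell)$. Hence, at time $j$,
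$$\|S\|\le0.92+\frac{\log(2N)}{n\ell}<1.\qquad∎$$

*Proof of Proposition 5.* Only the bound on $M_2$ remains. Let $g>\tilde g$ be the two values in (8), and mark the quantities belonging to $\tilde g$ with a tilde. We have $g-\tilde g\asymp\ell^{-10}\tau_*$ and
$$\tilde\omega_j-\omega_j=(g-\tilde g)\Big(\frac1{g\tilde g}-\frac jm+O(\ell^5/m)\Big)=(g-\tilde g)\,\tau\,\big(1+O(\ell^{-10})\big).$$
By the resolvent identity and Lemma 8,
$$(\tilde\omega_j-\omega_j)\operatorname{tr}G\tilde G=g-\tilde g+t_\emptyset-\tilde t_\emptyset=(g-\tilde g)\big(1+O(\ell^{-10})\big).$$
So $\tau\operatorname{tr}G\tilde G=1+O(\ell^{-10})$.

The positive matrices $G$ and $\tilde G$ commute, and $G=\tilde G\,(1+(\tilde\omega_j-\omega_j)G)$. Lemma 10 gives $(\tilde\omega_j-\omega_j)\|G\|=O(\ell^{-5})$. Thus both $\tau M_2$ and $\tilde\tau\tilde M_2$ equal $1+O(\ell^{-5})$, which closes the induction. ∎

## F Proofs of the main results

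Take $g^{-2}=1+\tau_*$, so that $\tau_m=\tau_*$. We prove the statements at the upper edge. Replacing every $J_i$ by $-J_i$ preserves the distribution and all $W_{ik}$, and gives the statements at the lower edge.

*Proof of Theorem 1.* At time $m$,
$$M_3\le\frac{M_2}{8\tau_*^2}+\|G\|^3\operatorname{tr}\mathbf 1\{G>1/(8\tau_*^2)\}.$$
Proposition 5 therefore gives
$$E_{\max}<\omega_m,\qquad\operatorname{tr}\mathbf 1\{H>\omega_m-8\tau_*^2\}\ge\tfrac14\ell^{-15}\tau_*^3.\tag{26}$$
Since $|\kappa_4|\le\tau_*$,
$$\omega_m=g^{-1}+g+g^3\kappa_4=2+\kappa_4+O(\tau_*^2).$$
Hence $E_{\max}=2+\kappa_4+O(\tau_*^2)$. Take the smallest $\tau_*$ allowed by (5), and take $C\ge2C_*+1$. Assumption (3) ensures that $\tau_*\le1/10$. ∎

*Proof of Theorem 2.* Take $\tau_*^2=\Delta/8$, which satisfies (5). Let $\Pi$ be the spectral projection of $H$ onto $[E_{\max}-\Delta,E_{\max}]$. The lower bound on $\operatorname{tr}\Pi$ follows from (26), which also gives $\|(\omega_m-H)\Pi\|\le2\Delta$.

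Apply Lemma 7 at time $m-1$ with $w=\emptyset$ and $x=m$, and differentiate $Q(z)^{-1}$ at $z=\lambda$. With $G=(\omega_m-H)^{-1}$, this gives
$$\|G(X_m-2\lambda g_m+4\lambda^3g^3)G\|\le\sum_{p\ge1}p\lambda^{p-1}\|D_p\|\lesssim\tau_*^{-5/2},$$
where $g_m=g+2g^3\lambda^2d_m$. Multiplying on both sides by $(\omega_m-H)\Pi$, we get
$$\|\Pi(X_m-2\lambda g_m+4\lambda^3g^3)\Pi\|\lesssim\Delta^{3/4}.$$
Finally,
$$2\lambda g_m-4\lambda^3g^3=2\lambda+4\lambda^3d_m+O(\lambda\tau_*),\qquad\lambda\tau_*\le\tau_*^{3/2}.$$
This proves the claim for $i=m$. The terms are exchangeable, so a union bound proves it for all $i$. ∎

*Proof of Corollary 3.* For part 1, $m\Delta_0\to0$, so with high probability
$$m(E_0+2)=1-\frac2m\sum_{i<k\le m}W_{ik}+o(1).$$
As observed in [2], a nonempty product of distinct signs $W_{ik}$ has expectation at most $4^{-n}$ in absolute value. Indeed, averaging over one of its Paulis gives zero unless the product of that Pauli's neighbors is a scalar, which has probability $4^{-n}$.

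Each fixed moment of the sum above therefore differs from its value for independent signs by at most $m^{O(1)}4^{-n}\to0$. For independent signs, the moments converge to those of $\mathcal N(0,2)$. Part 1 follows by the method of moments.

For part 2, the error in (4) is $o(1/m)$. Conditionally on any $P_1\ne\mathbb I$, the number $d_1$ is a sum of $m-1$ independent uniform signs. Hence $-4d_1/\sqrt m\to\mathcal N(0,16)$. ∎

## References

[1] C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão and J. A. Tropp. Sparse random Hamiltonians are quantumly easy. arXiv:2302.03394.

[2] M. Ding, R. King and T. Schuster. Classical algorithms for sparse random Hamiltonians via free probability. arXiv:2611.33128.

[3] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.

[4] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

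[5] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[6] A. Altland, K. W. Kim, T. Micklitz, M. Rezaei, J. Sonner and J. J. M. Verbaarschot. Quantum chaos on edge. arXiv:2403.13516.

[7] J. Huang, B. Landon and H.-T. Yau. Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs. arXiv:1712.03936.

[8] Y. He and A. Knowles. Fluctuations of extreme eigenvalues of sparse Erdős–Rényi graphs. arXiv:2005.02254.

[9] Y. He. Free energy and spectral edge of the SYK model. arXiv:2607.18998.

[10] A. Basu, P. K. Kothari and S. Midha. Sharp bounds on ground state energy of the SYK model. arXiv:2607.27185.

[11] L. Benigni and G. Cipolloni. Local law and delocalization for the Sachdev–Ye–Kitaev model. arXiv:2608.03771.

[12] P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.

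[13] A. Adhikari and J. Huang. Dyson Brownian motion for general β and potential at the edge. *Probab. Theory Related Fields* 178, 2020.

[14] G. Cipolloni, L. Erdős and J. Henheik. Eigenstate thermalisation at the edge for Wigner matrices. arXiv:2309.05488.

[15] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[16] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.

[17] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 2008.
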